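# On the Iteration of Balanced Factorizations: Divergence of Aluthge Sequences in II₁ Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aluthge transform splits an operator into two balanced factors and multiplies them in the opposite order. Its iterates converge for every matrix, and Dykema and Schultz conjectured that they converge strongly in every finite von Neumann algebra. We disprove this conjecture. Every II₁ factor contains an invertible operator, arbitrarily close in norm to the identity, whose iterates have no strong limit. Consequently, all Aluthge sequences in a von Neumann algebra converge strongly if and only if the algebra is finite of type I. The proof overparameterizes the iteration by a change of basis between the two factors, which allows trajectories of very different speeds to be joined end to end.

## 1 Introduction

Does repeated balancing come to rest? An operator with polar decomposition $T=U|T|$ is the product of $W_2=U|T|^{1/2}$ and $W_1=|T|^{1/2}$. Exchanging the factors gives its *Aluthge transform* (Aluthge, 1990):
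$$\Delta(T)=|T|^{1/2}U|T|^{1/2}.$$
Jung, Ko and Pearcy (2000) conjectured that the iterates $\Delta^n(T)$ always converge. This proved false for general Hilbert space operators and true for matrices. Dykema and Schultz (2009) posed the conjecture for finite von Neumann algebras, with convergence in the strong operator topology.

There is good reason to expect convergence in that setting. A trace $\tau$ supplies an energy $\|T\|_2^2=\tau(T^*T)$, which drops by $\frac12\big\||T|-|T^*|\big\|_2^2$ at each step. The iterates are therefore asymptotically normal. We show that they can nevertheless move forever.

Our starting point is an idea of Arora, Cohen and Hazan (2018) on linear neural networks. Layers that are *balanced*, meaning $W_2^*W_2=W_1W_1^*$, are fractional powers of their product up to unitaries. Simple dynamics on redundant parameters thus appear, end to end, as dynamics with fractional powers. The Aluthge factors are balanced in exactly this sense, and we use the correspondence in reverse, restoring a redundant parameter in the hidden layer. Its positive part obeys a maximum principle. Its unitary part is invisible to the energy, and can accumulate.

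The counterexample visits a sequence of normal operators. The $k$-th move has length of order $r_k$, but changes the eigenvalue distribution by only $O(r_k^2)$. Consecutive moves point in nearly the same direction, and we take $\sum r_k=\infty$ with $\sum r_k^2<\infty$.

Section 2 discusses earlier work. Section 3 solves a two-dimensional example, and Section 4 fixes notation. Section 5 derives the hidden-layer dynamics and shows how to join trajectories. Section 6 presents the counterexample, and Section 7 concludes.

## 2 Related Work

Convergence was proved for $2\times2$ matrices by Ando and Yamazaki (2003). Antezana, Pujals and Stojanoff proved it for diagonalizable matrices (2007) and then for all matrices (2011). They linearize at a normal matrix and apply the stable manifold theorem. Our Claim 2 and Lemma 2 are versions of that analysis. It needs gaps between eigenvalues, whereas our joining argument must work uniformly as the gaps close.

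Weighted shifts give counterexamples on Hilbert space (Chō, Jung and Lee, 2005). These do not carry over to finite algebras: Dykema and Schultz (2009) proved convergence there when $U$ implements an automorphism of the algebra generated by $|T|$. To our knowledge, the general finite case has remained open.

Several ingredients are borrowed. The inequality in Claim 1 is of Heinz type (cf. Foias et al., 2003). The iteration on Lie groups was studied by Huang and Tam (2010). Accumulating long distance at small cost in energy is the principle behind Baillon's (1978) divergent gradient flow. Our successive perturbations are in the spirit of Anosov and Katok (1970), and the fixed point argument is of Lyapunov–Perron type.

The counterexample relies on one deep theorem, the quantitative form of Lin's theorem due to Kachkovskiy and Safarov (2016):

> There is an absolute constant $C$ such that every complex square matrix $A$ lies within $C\|A^*A-AA^*\|^{1/2}$ of a normal matrix in operator norm.

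## 3 Warmup: Two-by-Two Matrices

Throughout, $\|\cdot\|$ is the operator norm, and $c,C$ are positive constants independent of matrix size. Consider
$$g=\begin{pmatrix}a&b\\ \bar b&\bar a\end{pmatrix},\qquad |a|^2-|b|^2=1.$$

**Observation 1.** *$\Delta(g)$ has the same form, with $a'=\operatorname{Re}a+i\operatorname{Im}a/|a|$ and $b'=b\operatorname{Re}a/a$.*

Indeed, with $\varphi=\arg a$, the unitary polar factor of $g$ is $\operatorname{diag}(e^{i\varphi},e^{-i\varphi})$, and
$$|g|^{1/2}=\begin{pmatrix}\alpha&\beta\\ \bar\beta&\alpha\end{pmatrix},\qquad \alpha^2=\tfrac{|a|+1}2,\quad |\beta|^2=\tfrac{|a|-1}2,\quad 2\alpha\beta=e^{-i\varphi}b.$$
Multiplying gives $a'=|a|\cos\varphi+i\sin\varphi$ and $b'=be^{-i\varphi}\cos\varphi$, as stated.

The difference $(\operatorname{Im}a)^2-|b|^2$ is conserved, like the imbalance between two scalar layers under gradient flow. Let $\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_z=\operatorname{diag}(1,-1)$. For $0<\theta\le1$, take
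$$g_0=\exp\big(\tfrac\theta3(4\sigma_x+5i\sigma_z)\big),$$
whose entries are $a_0=\cos\theta+\frac53i\sin\theta$ and $b_0=\frac43\sin\theta$. The iterates $g_n$ have $|b_n|\le\frac43\theta\cos^n\theta$ and $\operatorname{Im}a_n=(\sin^2\theta+|b_n|^2)^{1/2}$. Hence
$$\|g_n\|\le1+C\theta,\qquad \|g_{n+1}-g_n\|\le C\theta^2,\qquad \|g_n-e^{i\theta\sigma_z}\|\le C\theta\cos^n\theta.\tag{1}$$

In the exponent, $4\sigma_x+5i\sigma_z$ has become $3i\sigma_z$. The displacement along $\sigma_z$ commutes with the limit. This is what will let one move pass its direction on to the next.

## 4 Balanced Factorizations

We write $\tau$ for the normalized trace, $\|A\|_1=\tau(|A|)$ and $\operatorname{Im}A=(A-A^*)/2i$. For invertible $T$ we have $\Delta(T)=|T|^{1/2}T|T|^{-1/2}$. The transform fixes normal matrices, and respects scalar multiples, direct sums and tensor products.

Overparameterize an invertible matrix as $A=RZR^{-1}$, where $Z$ is a reference whose iterates are known. The matrix $R$ identifies the outer layers of the balanced factorizations of $Z$ and $A$. The matching identification of their hidden layers is
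$$F_Z(R):=|RZR^{-1}|^{1/2}\,R\,|Z|^{-1/2}.$$
Exchanging the factors turns the hidden layer into the outer one. With $Z_n=\Delta^n(Z)$ and $R_0=R$, this gives
$$\Delta^n(A)=R_nZ_nR_n^{-1},\qquad R_{n+1}=F_{Z_n}(R_n).\tag{2}$$

We call $A$ *tame with limit $N$* if $N$ is normal and $A=G_0NG_0^{-1}$, where the sequence $G_{n+1}=F_N(G_n)$ tends to $I$ exponentially fast. Then $\Delta^n(A)\to N$. If $\Delta(A)$ is tame, with sequence $G_1,G_2,\dots$, then so is $A$: take $G_0=|A|^{-1/2}G_1|N|^{1/2}$.

## 5 Implicit Dynamics of the Hidden Layer

For unitary $V$ we have $F_Z(VR)=VF_Z(R)$. Write polar decompositions
$$R_n=V_nP_n^{1/2},\qquad F_Z(P^{1/2})=v_Z(P)\,f_Z(P)^{1/2}.$$
Equation 2 becomes
$$P_{n+1}=f_{Z_n}(P_n),\qquad V_{n+1}=V_n\,v_{Z_n}(P_n),\qquad f_Z(I)=v_Z(I)=I.\tag{3}$$

By the binomial series, $\Delta(Z)$, $f_Z(P)$ and $v_Z(P)$ are absolutely convergent noncommutative power series in $Z-I$, $Z^*-I$ and $P-I$ near the identity. So there is a small absolute constant $\delta$ such that their first and second derivatives are bounded by $C$ when $\|Z-I\|,\|P-I\|\le\delta$.

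The difference $\Delta(Z)-Z=[\,|Z|^{1/2}-I,\,Z-I\,]\,|Z|^{-1/2}$ vanishes to second order at $I$. After reducing $\delta$, we therefore have:
$$\Delta-\mathrm{id}\ \text{ is }\tfrac12\text{-Lipschitz on }\{\|Z-I\|\le\delta\}.\tag{4}$$

**Claim 1.** *Both $\|P_n-I\|$ and $\|Z_n-I\|$ are non-increasing.*

*Proof.* Suppose $AR=RZ$. The function $w\mapsto|A|^wR|Z|^{-w}$ has norm $\|R\|$ on $\operatorname{Re}w=0$, and norm $\|ARZ^{-1}\|=\|R\|$ on $\operatorname{Re}w=1$. By the three lines theorem, its norm at $w=1/2$ is at most $\|R\|$.

Thus $\|R_n\|$ is non-increasing, and by symmetry so is $\|R_n^{-1}\|$. This proves the first assertion. For the second, take $A=Z$ and $R=Z-I$. ∎

For a normal matrix $N$ with spectral projections $\Pi_\lambda$, the *multiplier* of a function $m(\lambda,\mu)$ is the map $u\mapsto\sum_{\lambda,\mu}m(\lambda,\mu)\Pi_\lambda u\Pi_\mu$.

**Claim 2.** *For normal $N$, the derivative $K$ of $f_N$ at $I$ is the multiplier of*
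$$\kappa(\lambda,\mu)=\frac{|\lambda\mu|+\bar\lambda\mu}{(|\lambda|+|\mu|)\,|\lambda\mu|^{1/2}}.$$
*For $|\lambda-1|,|\mu-1|\le2\delta$ we have $\frac12\le|\kappa(\lambda,\mu)|\le1-c|\lambda-\mu|^2$.*

*Proof.* The matrix $G=|N|^{1/2}f_N(P)|N|^{1/2}$ satisfies $GP^{-1}G=N^*PN$. Differentiating at $P=I$ in the direction $u$ gives
$$\dot G|N|+|N|\dot G=|N|u|N|+N^*uN,$$
which yields $\kappa$. If $\mu/\lambda=e^{x+iy}$, then $|\kappa|=|\cos(y/2)|/\cosh(x/2)$. The bounds follow for small $\delta$. ∎

The next theorem joins a trajectory that ends at a normal matrix to a much slower trajectory that starts nearby.

**Theorem 1.** *Let $A$ be tame with limit $N$. For $d\in\mathbb N$, let $E_d$ be normal, and let $Z^{(d)}$ be similar to a normal matrix $N^{(d)}$. Assume $\|A-I\|,\|E_d-I\|\le\delta/5$, and that as $d\to\infty$:*

- *(a) $\|\Delta^n(Z^{(d)})-N\otimes E_d\|=O(d^{-1/2})$, uniformly over $0\le n\le\sqrt d$;*
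- *(b) distinct eigenvalues of $N^{(d)}$ are eventually at least $d^{-2}$ apart;*
- *(c) $\|\Delta^{d^3}(Z^{(d)})-N^{(d)}\|=O(d^{-27})$.*

*Then for large $d$ there are unitaries $U_d$, and tame matrices $A^{(d)}$ with limits $U_dN^{(d)}U_d^*$, such that*
$$\|A^{(d)}-A\otimes E_d\|\to0,\qquad \|U_d-I\|\to0.$$

*Proof (outline; Appendix A.1 gives the complete argument).* We use $Z^{(d)}$ as the reference in Equation 2, and perturb the change of basis supplied by $A$. A fixed point argument chooses the perturbation so that $\|P_n-I\|=O(d^{-30})$ after $O(\log d)$ steps. Claim 1 preserves this accuracy, so the unitary part barely moves during the next $d^3$ steps. By then the iterate is close enough to a normal matrix for local convergence to take over. ∎

### 5.1 Slowing Down by Depth

Slow trajectories come from tying together $d$ copies of the warmup. Let $\pi_d(g)$ be the restriction of $g^{\otimes d}$ to the symmetric tensors, a space of dimension $d+1$. Define $X_d$ and $Y_d$ by
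$$\pi_d(e^{t\sigma_x/d})=e^{tX_d},\qquad \pi_d(e^{t\sigma_z/d})=e^{tY_d}.$$
They are the averages of $\sigma_x$ and $\sigma_z$ over the $d$ tensor positions. In particular, they are traceless Hermitian contractions with $\|[X_d,Y_d]\|\le2/d$. The eigenvalues of $Y_d$ are $-1,-1+2/d,\dots,1$.

**Claim 3.** *For $0<t\le1/3$, the matrix $S=e^{t(4X_d+5iY_d)}$ is similar to $e^{3itY_d}$, and*
$$\|\Delta^n(S)-S\|\le Cn/d,\qquad \|\Delta^n(S)-e^{3itY_d}\|\le C\cos^n(3t/d).$$

*Proof.* With $\theta=3t/d$ we have $S=\pi_d(g_0)$, and $g_0$ is similar to $e^{i\theta\sigma_z}$. The map $\pi_d$ preserves products and adjoints, so $\Delta^n(S)=\pi_d(g_n)$. On matrices of norm at most $1+C/d$, it is $O(d)$-Lipschitz. Now apply Equation 1. ∎

Depth thus stretches the duration of a move while leaving its size unchanged.

## 6 A Finite Trace Cannot Guarantee Convergence

**Theorem 2.** *For every $\varepsilon>0$, the hyperfinite II₁ factor contains an invertible $T$ with $\|T-I\|\le\varepsilon$ such that $(\Delta^n(T))_n$ is not Cauchy in $\|\cdot\|_2$. In particular, this sequence does not converge strongly.*

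*Proof (outline; Appendix A.2 gives the complete argument).* Suppose a tame matrix has a limit $e^{sM}$, where the eigenvalues of $M$ fill a square almost uniformly. After refining the spectrum, we approximate part of $M$ by translates of $r(4X_d+5iY_d)$. Theorem 1 appends the move of Claim 3 to the existing trajectory.

The move decreases $\operatorname{Im}M$ by about $2r\Lambda$, where $\Lambda$ is a direct sum of copies of $Y_d$ and a zero block. The translates are distributed smoothly, so the eigenvalue density changes by only $O(r^2)$.

On each eigenspace, the next move needs the same distribution of values of $\Lambda$, up to an error $O(r)$. A unitary within that eigenspace therefore aligns the two moves. The direction persists for order $1/r$ moves, which together cover a fixed distance. ∎

**Corollary 1.** *All Aluthge sequences in a von Neumann algebra converge strongly if and only if the algebra is finite of type I.*

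*Proof.* A finite type I algebra is a direct sum of algebras $L^\infty(\Omega;\mathbb C^{n\times n})$, on which $\Delta$ acts pointwise. The iterates of every matrix converge (Antezana et al., 2011), and bounded pointwise convergence implies strong convergence.

Any other von Neumann algebra has a nonzero central summand that is of type II₁ or properly infinite. Either kind contains the hyperfinite II₁ factor as a von Neumann subalgebra, so Theorem 2 applies. ∎

## 7 Conclusion

We have determined the von Neumann algebras in which the Aluthge iteration always converges strongly. A trace forces the iterates to become nearly normal, but it does not stop their spectral subspaces from drifting. Overparameterization makes this drift controllable, by separating it from a positive part that obeys a maximum principle.

Our argument does not decide whether Aluthge sequences in a II₁ factor must converge in the weak operator topology.

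## A Deferred Proofs

### A.1 Proof of Theorem 1

Write $Z=Z^{(d)}$, $Z_n=\Delta^n(Z)$ and $\hat N=N\otimes E_d$. Note that $\|\hat N-I\|,\|A\otimes E_d-I\|\le\delta/2$. Let $K$ be the derivative of $f_{\hat N}$ at $I$.

Let $(G_n)$ witness the tameness of $A$, and fix $\rho\in(0,1)$ with $\|G_n-I\|=O(\rho^{121n})$. Lemma 1 below supplies an operator $\mathcal G$ and a constant $\Gamma$ depending only on $\rho$.

Fix $a\in(0,\delta/2)$, small in terms of $\Gamma$. Choose $n_0$, independent of $d$, so that the polar decompositions
$$G_{n_0+n}\otimes I=\hat V_n\hat P_n^{1/2}$$
satisfy $\|\hat P_n-I\|\le a\rho^{121n}$ for all $n\ge0$. Since $F_{\hat N}(G\otimes I)=F_N(G)\otimes I$, the pair $(\hat P_n,\hat V_n)$ solves Equation 3 with $\hat N$ in place of $Z_n$.

**Choosing the positive part.** Let $n_*$ be the largest integer with $\rho^{n_*}\ge d^{-1/4}$. Then $n_*=O(\log d)$, so (a) applies up to time $n_*$. Equip sequences $y=(y_n)$ of Hermitian matrices with the norm $\sup_n\rho^{-120n}\|y_n\|$. On the ball of radius $d^{-1/4}$, define
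$$\phi_n(y)=f_{Z_n}(\hat P_n+y_n)-f_{\hat N}(\hat P_n)-Ky_n\qquad(n<n_*),$$
and set $\phi_n(y)=0$ for $n\ge n_*$.

Because $f_{Z_n}(I)=f_{\hat N}(I)$, the bound on second derivatives gives
$$\|\phi_n(0)\|\le C\|Z_n-\hat N\|\,\|\hat P_n-I\|=O(d^{-1/2})\rho^{121n}.$$
For $n<n_*$, the Lipschitz constant of $\phi_n$ as a function of $y_n$ is at most
$$C\big(\|Z_n-\hat N\|+a\rho^{121n}+d^{-1/4}\rho^{120n}\big)\le C(a+o(1))\rho^n.$$
Here we used $d^{-1/2}\le d^{-1/4}\rho^n$.

Take $a$ with $C\Gamma a\le1/4$. For large $d$, the map $y\mapsto\mathcal G\phi(y)$ is then a $\frac12$-contraction of the ball into itself. Let $y$ be its fixed point. The sequence $P_n=\hat P_n+y_n$ satisfies $P_{n+1}=f_{Z_n}(P_n)$ for $n<n_*$, and
$$\max_{n\le n_*}\|P_n-\hat P_n\|\le d^{-1/4},\qquad \|P_{n_*}-I\|=O(d^{-30}).\tag{5}$$

**Following the slow trajectory.** Put $R_0=\hat V_0P_0^{1/2}$ and $B=R_0ZR_0^{-1}$. Continue $(P_n,V_n)$ for all $n$ by Equation 3, and let $V=V_{n_*}$.

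Comparing the two products of unitaries factor by factor gives $\|V-\hat V_{n_*}\|=O(n_*d^{-1/4})$. Since $\|\hat V_{n_*}-I\|\to0$, we obtain $\|V-I\|\to0$.

By Claim 1 and Equation 5, $\|P_n-I\|=O(d^{-30})$ uniformly in $n\ge n_*$. Equation 3 then gives $\|V_{d^3}-V\|=O(d^{-27})$. Together with Equation 2 and (c), this yields
$$\|\Delta^{d^3}(B)-VN^{(d)}V^*\|=O(d^{-27}).$$
These two matrices are similar. By (b), Lemma 2 applies with $\gamma=d^{-2}$. Hence $\Delta^{d^3}(B)$, and therefore $B$, is tame with limit $U_dN^{(d)}U_d^*$, where $\|U_d-I\|\to0$.

**Returning to time zero.** By (a) and Equation 5, $\|B-\Delta^{n_0}(A\otimes E_d)\|\to0$.

Equation 4 and the contraction principle have the following consequence. If $\|T-I\|\le\delta/2$ and $\eta\le\delta/4$, then every matrix within $\eta$ of $\Delta(T)$ has a preimage under $\Delta$ within $2\eta$ of $T$.

Applying this $n_0$ times gives $A^{(d)}$ with $\Delta^{n_0}(A^{(d)})=B$ and $\|A^{(d)}-A\otimes E_d\|\to0$. It is tame with the same limit as $B$. ∎

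**Lemma 1.** *For each $\rho\in(0,1)$ there is $\Gamma$ with the following property. For every normal $N$ with $\|N-I\|\le\delta$, and $K$ as in Claim 2, there is a linear map $\mathcal G$ on Hermitian sequences $\phi$ with $\|\phi_n\|=O(\rho^{121n})$ such that*
$$(\mathcal G\phi)_{n+1}=K(\mathcal G\phi)_n+\phi_n,\qquad \sup_n\rho^{-120n}\|(\mathcal G\phi)_n\|\le\Gamma\sup_n\rho^{-121n}\|\phi_n\|.$$

*Proof.* Let $m$ be smooth on $\{|\lambda-1|,|\mu-1|\le2\delta\}$. Its multiplier has norm at most $C\|m\|_{C^3}$. To see this, multiply $m$ by a fixed cutoff equal to 1 for $|\lambda-1|,|\mu-1|\le\delta$, and expand in a Fourier series in the four real variables. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $C\|m\|_{C^3}$. Each Fourier mode acts by left and right multiplication by unitaries.

Choose $\rho^{121}<\rho_1<\rho_2<\rho^{120}$. Let $\chi$ be a smooth real function of $|\kappa|$ that equals 1 when $|\kappa|\le\rho_1$ and 0 when $|\kappa|\ge\rho_2$. Denote by $K_j^+$ and $K_j^-$ the multipliers of $\kappa^j\chi$ and $\kappa^{-j}(1-\chi)$. They preserve Hermitian matrices, and
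$$\|K_j^+\|\le C_\rho(1+j)^3\rho_2^{\,j},\qquad \|K_j^-\|\le C_\rho(1+j)^3\rho_1^{-j}.$$
Define
$$(\mathcal G\phi)_n=\sum_{i<n}K^+_{n-1-i}\phi_i-\sum_{i\ge n}K^-_{i+1-n}\phi_i.$$
The recursion follows by substitution. The bound follows by summing, since $\rho_2<\rho^{120}$ and $\rho^{121}<\rho_1$. ∎

**Lemma 2.** *The following holds for all $\gamma$ below an absolute constant. Let $N$ be normal with $\|N-I\|\le\delta$, and with distinct eigenvalues at least $\gamma$ apart. If $B$ is similar to $N$ and $\|B-N\|\le\gamma^{13}$, then $B$ is tame with limit $VNV^*$ for a unitary $V$ with $\|V-I\|\le\gamma$.*

*Proof.* There are at most $\gamma^{-2}$ distinct eigenvalues. Integrating resolvents over circles of radius $\gamma/2$ shows that the Riesz projections $\Pi'_\lambda$ of $B$ satisfy $\|\Pi'_\lambda-\Pi_\lambda\|\le C\gamma^{12}$. Since $B$ is diagonalizable, $R_0=\sum_\lambda\Pi'_\lambda\Pi_\lambda$ satisfies
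$$BR_0=R_0N,\qquad \|R_0-I\|\le C\gamma^{10}.$$
Run Equation 3 from $R_0$ with $Z_n=N$.

For $P$ near $I$, write $P^\circ=P-\sum_\lambda\Pi_\lambda P\Pi_\lambda$. If $P^\circ=0$, then $P$ commutes with $N$, so $f_N(P)=P$ and $v_N(P)=I$. Comparing a general $P$ with its block diagonal part $P-P^\circ$ gives
$$f_N(P)=P-P^\circ+KP^\circ+O(\|P-I\|\,\|P^\circ\|),\qquad \|v_N(P)-I\|\le C\|P^\circ\|.$$

Let $e_n=\max_{\lambda\ne\mu}\|\Pi_\lambda P_n\Pi_\mu\|$, so that $\|P_n^\circ\|\le\gamma^{-2}e_n$. As long as $\|P_n-I\|\le\gamma^5$, Claim 2 gives
$$e_{n+1}\le(1-c\gamma^2+C\gamma^3)e_n,\qquad \|P_{n+1}-P_n\|+\|V_{n+1}-V_n\|\le C\gamma^{-2}e_n.$$
For small $\gamma$, these increments sum to at most $C\gamma^{-4}e_0\le C\gamma^6$. By induction, the condition $\|P_n-I\|\le\gamma^5$ never fails.

Thus $R_n$ converges exponentially to $R_\infty=VP_\infty^{1/2}$, where $\|V-I\|\le\gamma$ and $P_\infty$ commutes with $N$. The sequence $G_n=R_nR_\infty^{-1}$ satisfies $B=G_0(VNV^*)G_0^{-1}$ and $G_{n+1}=F_{VNV^*}(G_n)$, which proves tameness. ∎

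### A.2 Proof of Theorem 2

Fix $s=\min(\delta/50,\varepsilon/10)$. Let $Q=[0,1)^2\subset\mathbb C$, and for $1/h\in\mathbb N$ let $Q(h)=Q\cap h\mathbb Z[i]$. Fix a nonzero smooth function $\nu:\mathbb C\to[0,\frac12]$ supported within distance $1/4$ of the center of $Q$. Constants below may depend on $\nu$.

Suppose $M$ is a normal $D\times D$ matrix with spectrum in $Q(h)$, and $\Lambda$ is Hermitian and commutes with $M$. Their *profile* at $z\in Q(h)$ is the measure $\omega_z$ that puts mass $1/(Dh^2)$ at each eigenvalue of $\Lambda$ on $\ker(M-z)$, counted with multiplicity. Its total mass is the *density* of $M$ at $z$.

We call the pair *$\eta$-uniform* if, for every $z\in Q(h)$ and every 1-Lipschitz $\psi$ with $\psi(0)=0$,
$$\Big|\int\psi\,d\omega_z-\frac{\nu(z)}2\int_{-1}^1\psi\Big|\le\eta.$$

**The inductive statement.** Let $r_k=1/(k+k_0)$. We construct matrices $A_k,M_k,\Lambda_k$ of size $D_k$, and mesh sizes $h_k\le2^{-k}$, with these properties:

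1. $A_k$ is tame with limit $N_k=e^{sM_k}$, and $\|A_k-I\|\le10s(1-2^{-k})$.
2. $M_k$ is normal with spectrum in $Q(h_k)$, and $\Lambda_k$ is a Hermitian contraction commuting with it.
3. The density of $M_k$ differs from 1 by at most $C_1\sum_{i<k}r_i^2$ at every point of $Q(h_k)$.
4. If $k\ge1$, then $h_k\le r_{k-1}$ and $(M_k,\Lambda_k)$ is $C_1r_{k-1}$-uniform.

The constant $C_1$ depends only on $\nu$. Choose the integer $k_0$ so that $10r_0<1/4$ and $C_1\sum r_k^2\le1/2$. Start with the scalars $A_0=1$, $M_0=\Lambda_0=0$ and $h_0=1$.

Given stage $k$, choose $n_k$, larger than all earlier choices, with
$$\|\Delta^{n_k}(A_k)-N_k\|\le2^{-k}.$$
Write $r=r_k$. The next stage depends on a large integer $d$, and $o(1)$ refers to $d\to\infty$ with stage $k$ fixed.

**Refining the spectrum.** Choose $m\in\mathbb N$ with $3rm/h_k\in\mathbb Z$, and put $h=h_k/(md)$. Let $L$ be diagonal, listing each point of $[0,h_k)^2\cap h\mathbb Z[i]$ exactly $d^2$ times. Set
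$$E_d=e^{sL},\qquad \hat M=M_k\otimes I+I\otimes L,\qquad \hat\Lambda=\Lambda_k\otimes I.$$
Then $e^{s\hat M}=N_k\otimes E_d$ and $\|E_d-I\|\le2sh_k$. The size $D$ of $\hat M$ satisfies $Dh^2=D_kh_k^2d^2$.

The profile of $(\hat M,\hat\Lambda)$ at $z\in Q(h)$ equals that of $(M_k,\Lambda_k)$ at the corner of the coarse cell containing $z$. So the density of $\hat M$ is at least $1/2$. For $k\ge1$, the pair is $Cr_{k-1}$-uniform.

**Inserting the slow trajectories.** Apply the Kachkovskiy–Safarov theorem to $r(4X_d+5iY_d)$, and round the resulting eigenvalues. This gives a normal matrix $H$, with eigenvalues $\zeta_0,\dots,\zeta_d\in h\mathbb Z[i]$, such that
$$\|H-r(4X_d+5iY_d)\|=O(d^{-1/2}).\tag{6}$$
For large $d$ we have $|\zeta_j|\le10r$, and the mean of the $\zeta_j$ is $o(1)$.

In the direct sums below, each $w\in Q(h)$ occurs $\lfloor Dh^2\nu(w)/(d+1)\rfloor$ times. Let $\tilde\nu(w)$ be this number multiplied by $(d+1)/(Dh^2)$, extended by zero off $Q$. Then $\tilde\nu\le\nu$, and $\tilde\nu=\nu+o(1)$ uniformly on the lattice.

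The multiplicity of $z$ in $\bigoplus_w(w+H)$, divided by $Dh^2$, is
$$\frac1{d+1}\sum_j\tilde\nu(z-\zeta_j)=\nu(z)+O(r^2)+o(1),\tag{7}$$
by Taylor's formula. The left side is at most $1/2$, and vanishes outside $Q$. Hence there is a diagonal matrix $J$ for which $M^{\rm in}$ below has the same eigenvalues as $\hat M$, with the same multiplicities. Define
$$\begin{aligned}
M^{\rm in}&=\bigoplus_w(w+H)\oplus J,&\Lambda^{\rm in}&=\bigoplus_w\frac{\operatorname{Im}H}{5r}\oplus0,\\
M^{\rm out}&=\bigoplus_w(w+3irY_d)\oplus J,\qquad&\Lambda^{\rm out}&=\bigoplus_wY_d\oplus0.
\end{aligned}$$
Each row is a commuting pair. By the choice of $m$, the spectrum of $M^{\rm out}$ lies in $Q(h)$. In operator norm,
$$\Lambda^{\rm in}=\Lambda^{\rm out}+o(1),\qquad \operatorname{Im}M^{\rm in}-\operatorname{Im}M^{\rm out}=2r\Lambda^{\rm out}+o(1).\tag{8}$$

Equation 7 also holds with the eigenvalues of $3irY_d$ in place of the $\zeta_j$. The densities of $M^{\rm in}$ and $M^{\rm out}$ therefore differ by at most $C_1r^2$ for large $d$.

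For 1-Lipschitz $\psi$ with $\psi(0)=0$, the integral of $\psi$ against the profile of $(M^{\rm in},\Lambda^{\rm in})$ at $z$ is
$$\frac1{d+1}\sum_j\tilde\nu(z-\zeta_j)\,\psi\Big(\frac{\operatorname{Im}\zeta_j}{5r}\Big)=\frac{\nu(z)}2\int_{-1}^1\psi+O(r)+o(1).$$
Here we used Weyl's inequality and Equation 6: once ordered, the numbers $\operatorname{Im}\zeta_j/(5r)$ are within $o(1)$ of the equally spaced eigenvalues of $Y_d$. The same computation applies to $(M^{\rm out},\Lambda^{\rm out})$. Both pairs are thus $C_1r$-uniform for large $d$. Moreover, by Riemann sums,
$$\tau\big((\Lambda^{\rm out})^2\big)\longrightarrow\tfrac13\int\nu=:2c_0>0.\tag{9}$$

**Aligning consecutive moves.** For each $z$, take an orthonormal eigenbasis of $\Lambda^{\rm in}$ in $\ker(M^{\rm in}-z)$, and one of $\hat\Lambda$ in $\ker(\hat M-z)$. Match them in increasing order of eigenvalues, and use the resulting unitary to identify the two spaces. Now $M^{\rm in}=\hat M$.

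For measures of equal mass on the line, the monotone matching attains the Wasserstein distance $W_1$. By Kantorovich duality and the uniformity of both pairs, for $k\ge1$,
$$\|\Lambda^{\rm in}-\hat\Lambda\|_1=\sum_{z\in Q(h)}h^2\,W_1(\omega_z^{\rm in},\hat\omega_z)\le Cr_{k-1}.\tag{10}$$

**Joining.** Under the same identification, let
$$Z^{(d)}=\bigoplus_we^{sw}e^{sr(4X_d+5iY_d)}\oplus e^{sJ},\qquad N^{(d)}=e^{sM^{\rm out}}.$$
These matrices are similar by Claim 3. We check the hypotheses of Theorem 1 for $A=A_k$:

- Condition (a) follows from Equation 6 and the first bound of Claim 3.
- Condition (b) holds because distinct eigenvalues are at least $sh/2=sh_k/(2md)$ apart.
- Condition (c) holds because $\cos^{d^3}(3sr/d)$ decays exponentially in $d$.

For a sufficiently large $d$, set
$$A_{k+1}=A^{(d)},\qquad M_{k+1}=U_dM^{\rm out}U_d^*,\qquad \Lambda_{k+1}=U_d\Lambda^{\rm out}U_d^*,\qquad h_{k+1}=h.$$
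Properties 2–4 then hold. From now on we identify a matrix $A$ with $A\otimes I$. By Equations 8–10 and $\|\operatorname{Im}L\|\le h_k$, we may take $d$ so large that
$$\|\operatorname{Im}M_k-\operatorname{Im}M_{k+1}-2r_k\Lambda_{k+1}\|\le2^{1-k},\qquad \tau(\Lambda_{k+1}^2)\ge c_0,\tag{11}$$
$$\|\Lambda_{k+1}-\Lambda_k\|_1\le C_2r_{k-1}\qquad(k\ge1).\tag{12}$$

We also require $\|A_{k+1}-A_k\otimes E_d\|\le s2^{-k-n_k}$. Since $\Delta^n(A_k\otimes E_d)=\Delta^n(A_k)\otimes E_d$, Equation 4 and Claim 1 give
$$\|\Delta^n(A_{k+1})-\Delta^n(A_k)\|\le s2^{-k}+4sh_k\le5s2^{-k}\qquad(0\le n\le n_k).\tag{13}$$
The case $n=0$ gives Property 1 and completes the induction.

**The limit operator.** The matrix algebras of sizes $D_k$, embedded by $A\mapsto A\otimes I$, generate the hyperfinite II₁ factor in the representation given by their trace. By Equation 13, $A_k$ converges in norm to an invertible $T$ with $\|T-I\|\le10s\le\varepsilon$.

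Summing Equation 13 over the stages $k,k+1,\dots$ at time $n=n_k$ gives
$$\|\Delta^{n_k}(T)-N_k\|\le C2^{-k}.$$
Suppose $(\Delta^n(T))_n$ were Cauchy in $\|\cdot\|_2$. Then so would be $(N_k)$. The power series of the logarithm is Lipschitz in $\|\cdot\|_2$ on $\{\|A-I\|\le\delta\}$, so $(M_k)$ would be Cauchy as well.

Since $r_k\to0$ and $\sum r_k=\infty$, for every large $k$ there is $l>k$ with
$$t:=\sum_{i=k}^{l-1}r_i\in\Big[\frac{c_0}{4C_2},\frac{c_0}{2C_2}\Big].$$
For $k\le i<l$, Equation 12 gives $\|\Lambda_{i+1}-\Lambda_{k+1}\|_1\le C_2t\le c_0/2$. Hence $\tau(\Lambda_{k+1}\Lambda_{i+1})\ge c_0/2$. Summing Equation 11, we obtain
$$\|M_k-M_l\|_2\ \ge\ \tau\big(\Lambda_{k+1}(\operatorname{Im}M_k-\operatorname{Im}M_l)\big)\ \ge\ c_0t-2^{2-k}\ \ge\ \frac{c_0^2}{4C_2}-2^{2-k}.$$
So $(M_k)$ is not Cauchy, a contradiction.

Finally, strong convergence applied to the trace vector implies convergence in $\|\cdot\|_2$. The Aluthge iterates of $T$ therefore have no strong limit. ∎
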